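# Efficient Testing of Distributions and Quantum States: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae proved that, in the absence of cryptography, efficiently samplable distributions can be verified efficiently, even from adversarially correlated samples. They assume the non-existence of one-way functions for classical samplers, of one-way puzzles for quantum samplers, and of weak EFI pairs for quantum states. We give a short proof of all three statements, starting from the definitions of these primitives.

One verifier handles both kinds of distribution. It hides blocks of its input among fresh honest blocks, and rejects if the hiding places appear on a polynomially long list of guesses. Because a list is enough, Yao's direct-product argument can replace Kolmogorov complexity, probability estimation and distributional inversion. Beyond basic facts about distances, we quote only Hoeffding's inequality and, for classical samplers, the leftover hash lemma.

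## 1 Introduction

An identity tester receives samples and decides whether they came from a known distribution $\mathcal D$. For distributions over $\{0,1\}^n$ this can take $\Omega(2^{n/2})$ samples [Pan08]. Cavalar et al. [CGG+25] consider samples produced by an efficient uniform adversary, which may correlate them freely. Polynomially many samples then suffice. Their main theorem says that polynomial time also suffices, unless the appropriate kind of cryptography exists.

Their argument for classical samplers uses time-bounded Kolmogorov complexity and probability estimation with one-sided error. It does not carry over to quantum samplers. For those they give a second argument, which rests on the equivalence between one-way puzzles and distributional one-way puzzles [CGG24], itself proved through pseudoentropy. This leads to our question:

> *Can verification be derived directly from the definition of one-wayness, by one argument for both classical and quantum samplers?*

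### 1.1 Our Results

We show that it can, and reprove both main results of [CGG+25].

**Theorem 1.1 ([CGG+25, Theorems 1.2 and 1.5]; restated in Theorem 4.1).** *If infinitely-often one-way functions (OWFs) do not exist, every PPT-samplable distribution has a PPT verifier. If infinitely-often one-way puzzles (OWPuzzs) do not exist, every QPT-samplable distribution has a QPT verifier.*

**Theorem 1.2 ([CGG+25, Theorem 1.7]; restated in Theorem 5.1).** *If infinitely-often weak non-uniform EFI pairs do not exist, every QPT-generatable mixed state has a QPT verifier.*

No parameter is weakened. For any positive integer $c$, our verifiers use $n^{2c+4}$ samples and reject honest samples with negligible probability. They accept an adversary whose marginal is at distance $\epsilon$ from the target with probability at most $1-\epsilon+n^{-c}$, for all $\epsilon$ at once. As in [CGG+25, Theorem 5.1], adversaries are classical in the PPT case. In the other cases they are quantum.

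Section 6 includes the accompanying converses, with essentially their original proof. We do not revisit the other results of [CGG+25], such as those on certified randomness and quantum advantage.

### 1.2 Technical Overview

**A guessing game.** Permute the input samples and cut them into $n$ blocks. Pair each block with a fresh block from $\mathcal D$, and order the $i$th pair by a secret bit $b_i$. Let $z$ be the resulting sequence of pairs.

If the input is honest, $z$ is independent of $b$. Suppose instead that the adversary's marginal is $\epsilon$-far from $\mathcal D$. With probability roughly $\epsilon$ or more, a certain fixed set is over-represented in the input. It is then over-represented in every input block and in no fresh block, so $z$ determines $b$. Finding $b$ is therefore a puzzle whose answers an unbounded algorithm can check.

**A list is enough.** The non-existence of OWPuzzs gives only solvers with inverse-polynomial success probability. Yao's amplification runs such a solver many times and selects a correct answer. For puzzles the selection step is unavailable, because answers cannot be checked efficiently.

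We omit that step. The verifier keeps all the answers and rejects if $b$ is among them. On honest inputs, a list of polynomial length contains $b$ with probability at most $\mathrm{poly}(n)/2^n$, however it was produced. Wrong answers therefore do no harm.

**Classical samplers and quantum states.** For classical samplers, one hashing step turns an inverter for functions into a list solver for puzzles. For quantum states, the assumption already supplies a nearly optimal measurement, which we apply to the same blocks.

### 1.3 Related Works

**Verification of distributions and states.** The model and theorems are from [CGG+25], whose Sections 5–7 contain the only earlier proofs we know. Their classical proof adapts Aaronson's test [Aar14] and invokes estimation results from [IL90, HN23]. From their quantum proofs we take the enumeration of adversaries, the comparison with fresh samples, and the use of Markov's inequality to handle correlations. Our proof for states streamlines theirs: it uses one measurement per adversary, rather than one per adversary and register. Our proof for distributions is different, and never constructs a nearly optimal distinguisher.

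**Cryptography.** Lemma 4.3 is Yao's argument [Yao82] without its final step, and the hashing in Section 4.2 is the method of Impagliazzo and Luby [IL89]. We claim neither technique as new, and give both arguments in full. Encoding an answer bit by bit as a choice between two distributions is how [CGG24] builds puzzles from QEFID pairs.

Direct products need not amplify inefficiently checkable puzzles when the solver must give a single answer. See [CHS05], and the counterexamples of Kondapaneni, Lu, Tyner and Wichs described in [MA26]. Merkulov and Avidan [MA26] give a uniform proof of the equivalence from [CGG24], again through pseudoentropy. Our contribution is a reduction from verification to list solving, which makes that equivalence unnecessary.

**Two-sample testing.** Telling two sources apart by recovering hidden labels is an old idea. It underlies the graph non-isomorphism protocol [GMW91] and classifier-based tests in statistics [LO17, GS19]. It also appears in the reduction of [BDF26] from identity testing to testable learning.

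### 1.4 Open Problems

Our list solver reuses its input many times, which is impossible for a single quantum state. Is there an equally elementary proof of Theorem 1.2 that assumes only the non-existence of ordinary EFI pairs?

### 1.5 Paper Organization

Section 2 fixes notation. Section 3 defines verification and proves a sampling lemma. Sections 4 and 5 treat distributions and states, respectively, and Section 6 gives the converses.

## 2 Preliminaries

### 2.1 Notations

PPT and QPT mean probabilistic and quantum polynomial time, and "efficient" means whichever applies. Algorithms are uniform and receive $1^n$, which we suppress. We identify a sampler with its output distribution or state.

A quantum algorithm is a Turing machine that prints a Clifford+T circuit, so its output probabilities can be computed and compared exactly in unbounded time. Uniform choices from finite sets are implemented with error at most $2^{-n}$. This changes probabilities only negligibly, and we treat these choices as exact.

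We write $\Delta$ for statistical or trace distance. A *test* $T$ is a measurement of one sample with outcome $0$ or $1$, and $T(\rho)$ is the probability of outcome $1$ on $\rho$. Recall that
$$\Delta(\rho,\sigma)=\max_T\,\bigl(T(\rho)-T(\sigma)\bigr).$$
For distributions, the indicator of $\{x:\rho(x)>\sigma(x)\}$ attains the maximum.

**Lemma 2.1 (Hoeffding's inequality [Hoe63]).** *Let $M$ be the mean of $w$ bits that are either independent or drawn without replacement from a fixed list. For $\delta>0$, each of the events $M\ge\mathbb EM+\delta$ and $M\le\mathbb EM-\delta$ has probability at most $e^{-2\delta^2w}$.*

**Lemma 2.2 (Leftover hash lemma [HILL99]).** *Let $r\in F\subseteq\mathbb F_2^d$, $H\in\mathbb F_2^{d\times d}$ and $u\in\mathbb F_2^\ell$ be uniform and independent, where $\ell\le d$. Let $H_\ell$ consist of the first $\ell$ rows of $H$. Then*
$$\Delta\bigl((H,H_\ell r),(H,u)\bigr)\le\sqrt{2^\ell/|F|}.$$

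### 2.2 Cryptography

We abbreviate "infinitely-often" to "io".

**Definition 2.3 (OWFs).** A polynomial-time function $f$ is an *io-OWF* if there are no PPT algorithm $I$ and polynomial $p$ such that, for all large $n$, $I$ finds a preimage of $f(r)$ with probability at least $1/p(n)$, where $r\gets\{0,1\}^n$.

As usual, padding lets us apply this definition to functions on $\mathrm{poly}(n)$ bits.

**Definition 2.4 (OWPuzzs [KT24]).** A *puzzle* consists of an efficient sampler $\mathsf{Samp}\to(z,b)$ of classical strings and a decidable relation saying which answers are *valid* for $z$. The string $z$ includes $1^n$, and the sampled answer $b$ must be valid with probability $1-\mathsf{negl}(n)$.

A QPT puzzle is an *io-OWPuzz* if there are no QPT algorithm $I$ and polynomial $p$ such that, for all large $n$, $I(z)$ is valid with probability at least $1/p(n)$.

**Definition 2.5 (EFI pairs [BCQ23, CGG+25]).** Let $\sigma_0,\sigma_1$ be QPT-generatable states. The *advantage* of a test $T$ is $|T(\sigma_1)-T(\sigma_0)|$.

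- The pair is an *io-EFI* if $\Delta(\sigma_0,\sigma_1)\ge1/\mathrm{poly}(n)$ for all large $n$, and no QPT test has advantage at least $1/\mathrm{poly}(n)$ for all large $n$. If the outputs are classical, it is an *io-QEFID*.
- The pair is a *weak io-EFI* if, for some constant $a>0$, we have $\Delta(\sigma_0,\sigma_1)\ge2n^{-a}$ for all large $n$, and no QPT test has advantage greater than $\Delta(\sigma_0,\sigma_1)-n^{-a}$ for all large $n$.

In a *weak non-uniform* io-EFI, the generator and the test also receive $O(\log n)$ bits of advice. A generator may ignore its advice, so if weak non-uniform io-EFIs do not exist, neither do weak io-EFIs.

## 3 Definition and a Fundamental Lemma on Verification

### 3.1 Distribution and State Verification

Let $\mathcal D$ be an efficient sampler of $m=m(n)\ge1$ bits or qubits. An adversary $\mathcal A$ outputs $s$ samples of this size, possibly correlated or entangled. Its marginal $\mathsf{Marg}_{\mathcal A}$ is obtained by running $\mathcal A$ and keeping one uniformly chosen sample.

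**Definition 3.1 ([CGG+25]).** The sampler $\mathcal D$ is *verifiable* if, for every $c\in\mathbb N$ and $\epsilon:\mathbb N\to[0,1]$, there is a polynomial $s$ with the following property. For every polynomial $t$, some efficient algorithm $\mathsf{Ver}$ satisfies:

- **Correctness:** $\mathsf{Ver}$ accepts $\mathcal D^{\otimes s}$ with probability at least $1-n^{-c}$ for all large $n$.
- **Adaptive-Soundness:** If $\mathcal A$ runs in time $t$ and $\Delta(\mathsf{Marg}_{\mathcal A},\mathcal D)\ge\epsilon(n)$ for all large $n$, then $\mathsf{Ver}$ accepts the output of $\mathcal A$ with probability at most $1-\epsilon(n)+n^{-c}$ for all large $n$.

*Remark.* The wording in [CGG+25] lets $s$ depend on $t$. Read literally, this allows $s>t$, leaving the adversary no time to write its output. Their verifiers choose $s$ independently of $t$, and their converses need adversaries with time to draw $s$ samples. We therefore quantify $s$ first, which only strengthens Theorems 1.1 and 1.2.

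We will achieve negligible correctness error and, for every $t$-time $\mathcal A$ and all large $n$,
$$\Pr[\mathsf{Ver}\text{ rejects the output of }\mathcal A]\ \ge\ \Delta(\mathsf{Marg}_{\mathcal A},\mathcal D)-n^{-c}.\tag{1}$$
This gives adaptive soundness for every $\epsilon$.

### 3.2 Shuffling into Blocks

Through Section 5, fix $\mathcal D$, $c$ and $t$, and put
$$\delta=n^{-c-1},\qquad w=n/\delta^2,\qquad s=nw=n^{2c+4}.$$

**Adversaries.** Let $\mathcal A_1$ and $\mathcal A_2$ output $s$ copies of $0^m$ and $1^m$, respectively. Let $\mathcal A_3,\mathcal A_4,\ldots$ enumerate all algorithms of the relevant type, stopped after $t(n)$ steps, with malformed outputs replaced by zeros. Every $t$-time adversary equals $\mathcal A_j$ for some constant $j$. Given $j\le n$, we can run $\mathcal A_j$ in time $\mathrm{poly}(n)$. Write
$$\mathcal M_j=\mathsf{Marg}_{\mathcal A_j},\qquad\epsilon_j=\Delta(\mathcal M_j,\mathcal D).$$
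Let $J$ be the number of fair coin flips up to the first head, capped at $n$. Then $\pi_j:=\Pr[J=j]\ge2^{-j}$ for $j\le n$.

**Blocks.** To *shuffle* $s$ samples is to permute them uniformly and cut them into $n$ blocks $X_1,\ldots,X_n$ of $w$ samples each. A *fresh block* is drawn from $\mathcal D^{\otimes w}$. Given a test $T$ and a tuple $B$ of samples, apply $T$ to each sample and define the *excess*
$$\mathrm{ex}_T(B)=(\text{fraction of outcomes equal to }1)-T(\mathcal D).$$

**Lemma 3.2.** *For all large $n$, every test $T$ satisfies the following.*

1. *A fresh block $Y$ has $|\mathrm{ex}_T(Y)|\le\delta$ except with probability $2e^{-2n}$.*
2. *If the output of any adversary $\mathcal A$ is shuffled, then*
$$\Pr[\mathrm{ex}_T(X_i)>3\delta\text{ for all }i]\ \ge\ T(\mathsf{Marg}_{\mathcal A})-T(\mathcal D)-5\delta.$$

*Proof.* Part 1 is Lemma 2.1.

For part 2, we may apply $T$ to all $s$ samples before permuting them. Let $E$ be the excess of the whole tuple. By linearity of expectation and the bound $E\le1$,
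$$T(\mathsf{Marg}_{\mathcal A})-T(\mathcal D)=\mathbb E[E]\le4\delta+\Pr[E\ge4\delta].$$
Fix outcomes with $E\ge4\delta$. Each block consists of $w$ of these outcomes drawn without replacement. By Lemma 2.1 and a union bound, some block has excess at most $3\delta$ with probability at most $ne^{-2n}\le\delta$. ∎

## 4 Distribution Verification through List Solving

### 4.1 Efficient Verification from the Non-Existence of OWFs or OWPuzzs

**Theorem 4.1 (Restatement of Theorem 1.1).** *Suppose that io-OWFs (resp. io-OWPuzzs) do not exist, and let $\mathcal D$ be a PPT (resp. QPT) sampler of strings. Then some PPT (resp. QPT) verifier on $s$ samples has negligible correctness error and satisfies (1) against classical (resp. quantum) adversaries.*

The assumption enters only through the next lemma, which we prove in Section 4.2.

**Lemma 4.2 (List solving).** *Suppose that io-OWFs (resp. io-OWPuzzs) do not exist. For every PPT (resp. QPT) puzzle there is a PPT (resp. QPT) algorithm $\mathsf{List}$ such that, for all large $n$,*
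$$\Pr_{(z,b)\gets\mathsf{Samp}}[\mathsf{List}(z)\text{ contains no valid answer for }z]\le4\delta.$$

*Proof of Theorem 4.1.*

**Notations.** For a tuple $x$ of $s$ strings, define $\mathsf{Hide}(x)$ as follows.

1. Shuffle $x$ into $X_1,\ldots,X_n$, and draw fresh blocks $Y_1,\ldots,Y_n$.
2. Draw $b\gets\{0,1\}^n$. Set $Z_{i,b_i}=Y_i$ and $Z_{i,1-b_i}=X_i$ for each $i$.
3. Output $z=(Z_{i,0},Z_{i,1})_{i\le n}$ and $b$.

Let $T_j$ be the indicator of $\{y:\mathcal M_j(y)>\mathcal D(y)\}$, so that $T_j(\mathcal M_j)-T_j(\mathcal D)=\epsilon_j$. Call a block $B$ *suspicious* if $\mathrm{ex}_{T_j}(B)>\delta$ for some $j\le n$.

Let $\mathsf{Samp}$ draw $J$, run $x\gets\mathcal A_J$, and output $\mathsf{Hide}(x)$. The valid answers for $z$ are the strings $b'\in\{0,1\}^n$ such that none of the blocks $Z_{i,b'_i}$ is suspicious. This relation is decidable. The sampled answer $b$ selects the fresh blocks, so by Lemma 3.2(1) it is valid except with probability $2n^2e^{-2n}$. We have thus defined a puzzle. Let $\mathsf{List}$ be its solver from Lemma 4.2.

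**Construction.** On input $x$, $\mathsf{Ver}$ runs $(z,b)\gets\mathsf{Hide}(x)$ and rejects if and only if $b\in\mathsf{List}(z)$.

**Correctness.** If $x\gets\mathcal D^{\otimes s}$, the $2n$ blocks are independent and identically distributed. Hence $b$ is independent of $z$, and $\Pr[b\in\mathsf{List}(z)]\le\mathrm{poly}(n)/2^n$.

**Adaptive-Soundness.** Fix $j$, let $n$ be large, and let $x\gets\mathcal A_j$. Then $(z,b)$ is distributed as the output of $\mathsf{Samp}$ conditioned on $J=j$. So $\mathsf{List}(z)$ contains a valid answer except with probability $2^j\cdot4\delta$.

By Lemma 3.2(2) applied to $T_j$, all of $X_1,\ldots,X_n$ are suspicious with probability at least $\epsilon_j-5\delta$. In that event every $b'\ne b$ is invalid, since it selects some $X_i$. When both events occur, the list contains $b$. Therefore
$$\Pr[\mathsf{Ver}\text{ rejects}]\ge\epsilon_j-(5+2^{j+2})\delta\ge\epsilon_j-n^{-c}.\qquad∎$$

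### 4.2 Proof of Lemma 4.2

Both cases use the following form of Yao's argument.

**Lemma 4.3.** *Let $\mathcal Z$ be an efficient sampler of strings, with any relation specifying valid answers. Let $k=k(n)$ be efficiently computable and polynomially bounded, and let $p$ be a polynomial. Suppose that, for all large $n$, an efficient algorithm $I$ given $k$ independent samples from $\mathcal Z$ answers all of them validly with probability at least $1/p$.*

*Then an efficient algorithm, given $z\gets\mathcal Z$, outputs a list that contains a valid answer except with probability $n/k+e^{-n}$, for all large $n$.*

*Proof.* A *trial* on $z$ puts $z$ in a uniform position $i\le k$, fills the other positions with new samples from $\mathcal Z$, runs $I$, and returns its $i$th answer. The algorithm lists the results of $2nkp$ independent trials.

Call $z$ *bad* if a trial on $z$ returns a valid answer with probability less than $1/(2kp)$. If $z$ is not bad, the list fails with probability at most $e^{-n}$.

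Let $\beta=\Pr[z\text{ is bad}]$, and run $I$ on independent samples $z_1,\ldots,z_k$. If $I$ succeeds, then either no $z_i$ is bad, or some bad $z_i$ is answered validly. Hence
$$\frac1p\le(1-\beta)^k+k\Pr[z\text{ is bad and a trial on }z\text{ succeeds}]\le e^{-\beta k}+\frac1{2p}.$$
Thus $\beta\le\ln(2p)/k\le n/k$ for large $n$. ∎

*Proof of Lemma 4.2.*

**Quantum case.** Take $k=n/\delta$ independent copies of the puzzle, and call a tuple of answers valid if every entry is valid. By a union bound, this is again a puzzle. It is not an io-OWPuzz, so Lemma 4.3 applies and gives failure probability at most $\delta+e^{-n}$.

**Classical case.** Let $\mathsf{Samp}$ output $(z(r),b(r))$ on coins $r\in\mathbb F_2^d$, padded so that $d$ is a power of two. For $H\in\mathbb F_2^{d\times d}$ and $0\le\ell<d$, define
$$f(r,H,\ell)=(z(r),H,\ell,H_\ell r).$$
The product of $k=nd/\delta$ copies of $f$ is not an io-OWF. Apply Lemma 4.3 with preimages as the valid answers, and search the resulting list by evaluating $f$. This gives a PPT algorithm $\mathsf{Inv}$ that either returns a preimage or fails. On the image of a uniform input, it fails with probability at most $\delta/d+e^{-n}\le2\delta/d$.

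On input $z$, the algorithm $\mathsf{List}$ does the following for each $\ell<d$. It draws uniform $H$ and $u\in\mathbb F_2^\ell$, and runs $\mathsf{Inv}(z,H,\ell,u)$. If this returns $(r',H,\ell)$, it lists $b(r')$.

Let $F_z=\{r:z(r)=z\}$. We analyze only the iteration with
$$\ell=\ell(z):=\max\{0,\lfloor\log_2(\delta^2|F_z|)\rfloor\}<d.$$

*This iteration finds a preimage.* Whatever $r$ and $H$ are, a uniform $\ell$ equals $\ell(z(r))$ with probability $1/d$. So $\mathsf{Inv}$ fails on $f(r,H,\ell(z(r)))$ with probability at most $2\delta$. Given $z$, the coins $r$ are uniform on $F_z$. By Lemma 2.2, replacing $H_\ell r$ by $u$ changes the failure probability by at most $\delta$; when $\ell=0$ it changes nothing. Thus, except with probability $3\delta$, the iteration finds some $r'\in F_z$ with $H_\ell r'=u$.

*Every such preimage gives a valid answer.* Let $B_z\subseteq F_z$ consist of those $r'$ for which $b(r')$ is invalid. Since $u$ is uniform, each $r'$ satisfies $H_\ell r'=u$ with probability $2^{-\ell}\le2/(\delta^2|F_z|)$. The probability that some member of $B_z$ does so is therefore at most
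$$\frac2{\delta^2}\,\mathbb E_z\!\left[\frac{|B_z|}{|F_z|}\right]=\frac2{\delta^2}\Pr_r[b(r)\text{ is invalid for }z(r)]=\mathsf{negl}(n).$$

The total failure probability is at most $3\delta+\mathsf{negl}(n)\le4\delta$. ∎

## 5 Quantum State Verification

**Theorem 5.1 (Restatement of Theorem 1.2).** *Suppose that weak io-EFIs do not exist, and let $\mathcal D$ be a QPT generator of mixed states. Then some QPT verifier on $s$ samples has negligible correctness error and satisfies (1).*

*Proof.*

**Notations.** Consider the QPT-generatable states
$$\sigma_0=\sum_{j\le n}\pi_j|j\rangle\langle j|\otimes\mathcal D,\qquad\sigma_1=\sum_{j\le n}\pi_j|j\rangle\langle j|\otimes\mathcal M_j.$$
They are block diagonal, so $\Delta(\sigma_0,\sigma_1)=\sum_j\pi_j\epsilon_j$. This is at least $1/4$, because $\epsilon_1+\epsilon_2\ge\Delta(\mathcal M_1,\mathcal M_2)=1$.

The pair is not a weak io-EFI. Hence some QPT test $\mathsf{Dis}$ has advantage greater than $\sum_j\pi_j\epsilon_j-\delta$ for all large $n$. Let $T_j$ be $\mathsf{Dis}$ with its first register set to $|j\rangle$.

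**Construction.** $\mathsf{Ver}$ shuffles its input into $X_1,\ldots,X_n$ and prepares fresh blocks $Y_1,\ldots,Y_n$. For each $j$, it applies $T_j$ to every sample of $X_j$ and of $Y_j$. It rejects if and only if, for some $j$, the two fractions of ones differ by more than $2\delta$.

**Correctness.** On honest input all $2n$ blocks are fresh. By Lemma 3.2(1), all the measured excesses lie in $[-\delta,\delta]$ except with probability $4ne^{-2n}$. In that event $\mathsf{Ver}$ accepts.

**Adaptive-Soundness.** Put $\eta_j=T_j(\mathcal M_j)-T_j(\mathcal D)$, so that $\eta_j\le\epsilon_j$. Complementing the output of $\mathsf{Dis}$ does not change the decision of $\mathsf{Ver}$. For each large $n$ we may therefore assume that $\mathsf{Dis}(\sigma_1)\ge\mathsf{Dis}(\sigma_0)$, which gives
$$\sum_j\pi_j(\epsilon_j-\eta_j)<\delta.$$
Every term is nonnegative, so $\eta_j\ge\epsilon_j-2^j\delta$ for each $j\le n$.

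Now fix $j$, and let the input come from $\mathcal A_j$. The distribution of the outcomes on $X_j$ does not depend on which measurements are applied to the other blocks. By Lemma 3.2, we have both $\mathrm{ex}_{T_j}(X_j)>3\delta$ and $\mathrm{ex}_{T_j}(Y_j)\le\delta$ with probability at least $\eta_j-6\delta$. In that event $\mathsf{Ver}$ rejects. For large $n$, therefore,
$$\Pr[\mathsf{Ver}\text{ rejects}]\ge\epsilon_j-(2^j+6)\delta\ge\epsilon_j-n^{-c}.\qquad∎$$

*Remark.* Taking $\mathsf{Dis}$ to be an optimal test requires no assumption. This recovers the unconditional statements of [CGG+25]: for both distributions and states, an inefficient verifier needs only polynomially many samples.

## 6 Hardness of Verification

**Proposition 6.1 ([CGG+25]).** *If io-EFIs exist, some QPT-generatable state is not verifiable. If io-QEFIDs exist, some QPT-samplable distribution is not verifiable. If io-OWFs exist, some PPT-samplable distribution has no PPT verifier.*

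*Proof.* Each hypothesis gives efficient samplers $\mathcal D_0,\mathcal D_1$ and an integer $a$ such that $\Delta(\mathcal D_0,\mathcal D_1)\ge n^{-a}$ for all large $n$, while no efficient test has inverse-polynomial advantage for all large $n$.

In the first two cases this is the definition. In the third we use, as [CGG+25] does, the theorem that an io-OWF yields an infinitely-often pseudorandom generator $g:\{0,1\}^n\to\{0,1\}^{n+1}$ [HILL99]. Take $\mathcal D_0$ to be uniform on $\{0,1\}^{n+1}$ and $\mathcal D_1$ to be the output of $g$. Their distance is at least $1/2$.

Suppose that $\mathcal D_0$ is verifiable. Choose $\epsilon=n^{-a}$ and $c=a+1$, obtain $s$ from Definition 3.1, and let $t$ bound the time needed to sample $\mathcal D_1^{\otimes s}$. Then $\mathsf{Ver}$ distinguishes $\mathcal D_0^{\otimes s}$ from $\mathcal D_1^{\otimes s}$ with advantage at least $n^{-a}-2n^{-a-1}$.

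Given a single sample, put it in a uniform position, fill the earlier positions from $\mathcal D_0$ and the later ones from $\mathcal D_1$, and run $\mathsf{Ver}$. By telescoping, this test has advantage at least $(n^{-a}-2n^{-a-1})/s$ for all large $n$, a contradiction. ∎
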